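# Randomized Cholesky QR with a working precision independent of the dimensions and the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balabanov proved that the randomized Cholesky QR factorization of an $m\times n$ matrix is stable when the working unit roundoff satisfies $u\le 0.01\,n^{-3/2}\kappa^{-1}$ and the minor operations use a higher precision. Here $\kappa$ is the condition number after column normalization, and the column-wise backward error is $O(nu)$. This article removes $n$ and $\kappa$ from the condition and $n$ from the error, for ordinary round-to-nearest arithmetic. We give a variant that performs at most $mn^2/2$ fused multiply-adds in working precision. For large tall matrices it adds a fraction $O(1/b)$ of minor operations, where $b$ is a tile size chosen by the user. For every input, and with high probability, the Q factor has condition number at most $3$ and the backward error is $O(b^{3/2}u)$, provided that $b^{3/2}u$ is below an absolute constant. With wide accumulators the factor $b^{3/2}$ disappears. No probabilistic model of rounding errors is assumed. The main tool is a random integer mask that makes a round-to-nearest matrix product exactly unbiased at quadratic extra cost. We also show that the dependence on $n$ cannot be removed for the original algorithm.

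**Keywords:** QR factorization, Cholesky QR, sketching, numerical stability, round to nearest, multi-precision arithmetic, matrix concentration.

## 1 Introduction

We consider a factorization $X=QR$ of a matrix $X\in\mathbb R^{m\times n}$, $n\ll m$, in which $R$ is upper triangular and $Q$ is well-conditioned. Following [1], we call the computed factorization stable if $\operatorname{cond}(Q)=O(1)$ and each column of $X$ is reproduced with a small relative error. The question studied here is how many digits the dominant $mn^2$ flops must carry for this to hold.

### 1.1 Randomized Cholesky QR

The algorithm RCholeskyQR [1, 2, 3] takes a sketching matrix $\Theta\in\mathbb R^{k\times m}$, computes a QR factorization $\Theta X=SR$, and obtains $Q=XR^{-1}$ by forward substitution. In the analysis of Balabanov [1], the substitution has unit roundoff $u$ and the other steps use a higher precision.

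Let $\kappa$ be the condition number of $X$ with normalized columns, and let $\Theta$ be an $\varepsilon$-embedding for $X$ with $\varepsilon\le\frac12$. The main theorem of that work [1, Theorem 5.2] requires

$$u\le 0.01\,n^{-3/2}\kappa^{-1}. \tag{1.1}$$

It gives the following conclusions.

- The relative backward error of each column is at most $2.1\,nu$.
- The singular values of $\widehat Q$ lie within $4un^{3/2}\kappa$ of the interval $[(1+\varepsilon)^{-1/2},(1-\varepsilon)^{-1/2}]$.
- The matrix $\widehat S$ is close to $\Theta\widehat Q$, and $\Theta$ embeds $\widehat Q$. This part uses an assumption justified by a probabilistic model of rounding.

Condition (1.1) does not involve $m$. For a fixed floating-point format, however, it excludes all matrices once $n$ is large enough. Some power of $n$ is unavoidable for this algorithm: Proposition 5.6 gives inputs with $\operatorname{cond}(\widehat Q)\ge 0.01\,u\sqrt n\,\kappa$ under round to nearest, even when all inner products are exact.

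### 1.2 Masked randomized Cholesky QR

We propose a variant, MRCholeskyQR, for which one fixed working precision is sufficient for all dimensions, condition numbers and failure probabilities. It differs from RCholeskyQR in three ways.

1. The substitution is split into $b\times b$ tiles. Before two tiles are multiplied, a random integer vector is added to the rows of one of them. Its effect is subtracted afterwards. This costs $O(b^2)$ operations and gives each of the $b^3$ round-to-nearest errors a mean of exactly zero.
2. The residual of each block of rows is estimated with random probes. The few blocks with a large residual are recomputed in the higher precision.
3. If $X$ may be numerically rank-deficient, a small Gaussian perturbation is added first.

The table compares [1] with Theorem 5.2, for $X$ with normalized columns.

| Result | Condition on $u$ | Backward error |
|---|---|---|
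| [1, Theorem 5.2] | $u\le0.01\,n^{-3/2}\kappa^{-1}$ | $2.1\,nu$ in each column |
| Theorem 5.2, working-precision accumulators | $u\le b^{-3/2}/40000$ | $6400\,b^{3/2}u$ in the spectral norm |
| Theorem 5.2, wide accumulators | $u\le1/1200$ | $192\,u$ in the spectral norm |

The last two bounds carry no factor $\|X\|_2$, so they also bound the relative error of every column. Let $b$ grow arbitrarily slowly with $n$. Then, for sufficiently tall matrices, the added work is $o(mn^2)$ and the error exceeds $u$ by an arbitrarily slowly growing factor. Theorem 5.2 also covers the conclusions on $\Theta\widehat Q$, without a probabilistic model of rounding.

**Related work.** The closest result is [1, Theorem 5.2], whose two-precision setting we keep. The pivoted algorithms of [1] and of Melnichenko et al. [4] remove $\kappa$ from (1.1), but require $u$ to be polynomially small in $n$. Higgins, Szyld, Boman and Yamazaki [5] work in a single precision, under a condition polynomial in both dimensions. Garrison and Ipsen [6] give perturbation bounds in terms of the errors of the individual steps. Mixed-precision preconditioners for Cholesky QR are studied in [7, 8], and a matrix-free version in [9]. To our knowledge, none of these works gives a guarantee free of $n$.

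If rounding errors are modelled as random, or if every operation is rounded stochastically, dimensional constants can often be replaced by their square roots [10]. This approach has been applied to Householder QR [11] and to Cholesky QR [12]. Tropp [13] gives a matrix martingale analysis of Cholesky factorization under stochastic rounding. In our algorithm the dominant operations are rounded deterministically.

Most of the ingredients have precedents.

- Gaussian smoothing before sketching is due to Meier, Nakatsukasa, Townsend and Webb [14].
- Scaling rows and columns to integers, and fixing a rounding grid by a large offset, are devices from error-free transformations [15].
- Combining short low-precision sums more accurately is the idea of [16].
- The mask is related to subtractive dither [17] and to the self-correction of matrix products by additive masks [18].
- The residual test is a quantitative form of Freivalds' test [19].
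- Removing heavy rows to improve concentration is a technique from random graphs [20].

What we believe to be new is the exactly unbiased round-to-nearest product of Proposition 3.1 and the resulting dimension-free guarantee.

Section 2 collects the probabilistic tools. Section 3 presents the masked product and Section 4 the factorization. Section 5 contains the stability analysis, and Section 6 concludes.

### 1.3 Preliminaries

The $i$-th row and $j$-th column of $A$ are $A_{(i,:)}$ and $A_{(:,j)}$. Indices are grouped into consecutive blocks of size $b$, the last of which may be shorter. We write $A_{[p]}$ for a block row and $A_{[p,J]}$ for a tile. The block of columns of $\Theta$ that multiplies $X_{[p]}$ is $\Theta_p$. Logarithms are natural.

The working format is binary with $t$-bit significands, and $u=2^{-t}$. The symbol $fl$ means rounding to nearest with ties to even. A fused multiply-add (FMA) returns $fl(z+xy)$. We assume that there is no overflow or underflow. Operations performed with a smaller unit roundoff $u_f$ are called *minor*.

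To *round $z$ at random* to a grid is to replace it by one of its two neighbours in the grid, with probabilities chosen so that the mean is $z$. The variance is at most $\frac14$ for the integers and at most $u^2z^2$ for the working format. This is done in software and counts as a minor operation. All probabilities refer to the algorithm's own random choices, each of which uses fresh random bits.

## 2 Random sketching and concentration

**Definition 2.1.** The matrix $\Theta$ is an *$\varepsilon$-embedding* for $V$ if
$$(1-\varepsilon)\|Vx\|_2^2\le\|\Theta Vx\|_2^2\le(1+\varepsilon)\|Vx\|_2^2\quad\text{for all }x.$$
A random $\Theta$ is an *$(\varepsilon,\delta,n)$-oblivious subspace embedding* (OSE) if, for each fixed $V$ with $n$ columns, this holds with probability at least $1-\delta$.

Gaussian matrices and subsampled randomized Hadamard transforms (SRHT) of suitable size are OSEs; see [1, Section 2]. We use three standard inequalities, in which $x>0$.

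**Proposition 2.2** ([21, Corollary 3.7 and Lemma 5.8]). *Let $W_p$ be independent positive semidefinite $n\times n$ matrices with $\|W_p\|_2\le M$. With probability at least $1-ne^{-x}$,*
$$\Big\|\sum_pW_p\Big\|_2\le(e-1)\Big\|\sum_p\mathbb EW_p\Big\|_2+Mx.$$

**Proposition 2.3** ([21, Theorem 1.6]). *Let $Z_p$ be independent centered $k\times n$ matrices with $\|Z_p\|_2\le M$. Suppose that $\sum_p\mathbb EZ_pZ_p^{\mathrm T}$ and $\sum_p\mathbb EZ_p^{\mathrm T}Z_p$ have norm at most $v$. With probability at least $1-(k+n)e^{-x}$,*
$$\Big\|\sum_pZ_p\Big\|_2\le\sqrt{2vx}+\tfrac23Mx.$$

**Proposition 2.4** ([22, Theorem II.13]). *Let $\Gamma$ be an $N\times n$ standard Gaussian matrix with $N\ge n$. Each of the bounds $\|\Gamma\|_2\le\sqrt N+\sqrt n+x$ and $\sigma_{\min}(\Gamma)\ge\sqrt N-\sqrt n-x$ holds with probability at least $1-e^{-x^2/2}$.*

## 3 Masked matrix product

Let $b$ be a power of two with $64bu\le1$, and put
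$$h=\frac1{16bu},\qquad L=h\sqrt b,\qquad c=\frac{3h}{4u}.$$
Then $h\ge4$ is a power of two.

Algorithm 1 converts its operands to integers and starts each accumulator at $c$. The accumulator then stays in a range where the floating-point numbers are equally spaced, so the rounding error is an odd periodic function of the exact value. The mask makes one operand uniformly distributed over a full period.

> **Algorithm 1. Masked product**
>
> **Input:** $A$ with $b$ columns and at most $b$ rows; $B$ with $b$ rows and at most $b$ columns.
> **Output:** $C\approx AB$.
>
> 1. Choose powers of two $\lambda_i,\mu_j$ such that $\|\lambda_iA_{(i,:)}\|_2$ and $\|\mu_jB_{(:,j)}\|_2$ lie in $[L/2,\,1.1L]$.
> 2. Round all $\lambda_iA_{il}$ and $\mu_jB_{lj}$ at random to integers $\bar A_{il}$ and $\bar B_{lj}$.
> 3. Draw $a_1,\dots,a_b$ independently and uniformly from $\{-h,\dots,h-1\}$. Form the integers $\bar A_{il}+a_l$ and $g_j=\sum_la_l\bar B_{lj}$.
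> 4. For each $(i,j)$, set $z_0=c$ and compute, by working-precision FMAs,
> $$z_l=fl\big(z_{l-1}+(\bar A_{il}+a_l)\bar B_{lj}\big),\qquad l=1,\dots,b.$$
> 5. For each $(i,j)$, set $C_{ij}=(z_b-c-g_j)/(\lambda_i\mu_j)$.
>
> A zero row of $A$ or zero column of $B$ is skipped and gives zeros in $C$.

Step 4 takes at most $b^3$ FMAs, and the other steps take $O(b^2)$ minor operations. Approximate norms are sufficient in step 1. The integers in steps 3 and 5 have at most $2t$ bits, so these steps are exact when $u_f\le u^2$, which we assume.

**Proposition 3.1.** *For all $A$ and $B$, the output of Algorithm 1 satisfies $\mathbb EC=AB$ and*
$$\mathbb E\,(C-AB)_{ij}^2\le1600\,b\,u^2\,\|A_{(i,:)}\|_2^2\,\|B_{(:,j)}\|_2^2. \tag{3.1}$$
*Moreover, $|C_{ij}|\le8\|A_{(i,:)}\|_2\|B_{(:,j)}\|_2$ always holds.*

*Proof.* Fix $(i,j)$. Let $x=\lambda_iA_{(i,:)}^{\mathrm T}$ and $y=\mu_jB_{(:,j)}$, and let $\bar x,\bar y$ be their rounded versions. Then
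$$\|\bar x\|_2,\ \|\bar y\|_2\le\sqrt b\,(1.1h+1),\qquad\|\bar x+a\|_2\le\sqrt b\,(2.1h+1).$$
The factors in step 4 are integers of modulus at most $3h\sqrt b<2^t$, so they belong to the working format.

Consider the interval
$$\mathcal B=[2^{t-1}h,\,2^th]=[c-4bh^2,\,c+4bh^2].$$
Its floating-point numbers are the multiples of $h$, and ties go to the even multiples. Hence $fl(w)=w+\varphi(w)$ on $\mathcal B$, where $\varphi(w)$ is the error of rounding $w$ to $h\mathbb Z$ with ties to even. As a function on $\mathbb R$, $\varphi$ is odd, $2h$-periodic, and bounded by $h/2$.

Let $w_l=z_{l-1}+(\bar x_l+a_l)\bar y_l$. If $w_1,\dots,w_{l-1}\in\mathcal B$, then the Cauchy–Schwarz inequality and $h\ge4$ give
$$|w_l-c|\le b(2.1h+1)(1.1h+1)+bh/2\le4bh^2.$$
By induction all $w_l$ lie in $\mathcal B$. Consequently
$$\lambda_i\mu_jC_{ij}=\bar x^{\mathrm T}\bar y+\sum_{l=1}^b\varphi(w_l). \tag{3.2}$$

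Condition on $\bar x,\bar y,a_1,\dots,a_{l-1}$. The integer $\bar x_l+a_l$ is uniform modulo $2h$, and so is its negative. The number $z_{l-1}$ is a fixed multiple of $h$, so $z_{l-1}\equiv-z_{l-1}\pmod{2h}$. Thus $w_l$ and $-w_l$ have the same distribution modulo $2h$. Since $\varphi$ is odd and $2h$-periodic, the conditional mean of $\varphi(w_l)$ is zero.

It follows that the $b+1$ terms on the right of (3.2) are uncorrelated. The entries of $\bar x$ and $\bar y$ are independent and unbiased, with variances at most $\frac14$. So (3.2) has mean $x^{\mathrm T}y$ and variance at most
$$\frac{\|x\|_2^2+\|y\|_2^2}4+\frac b{16}+\frac{bh^2}4.$$
We divide by $\|x\|_2^2\|y\|_2^2$ and use $\|x\|_2,\|y\|_2\ge L/2$. The quotient is at most
$$(6+h^{-2})/L^2\le6.25\cdot256\,bu^2,$$
which proves (3.1). Finally, the modulus of (3.2) is at most
$$b(1.1h+1)^2+bh/2\le2L^2\le8\|x\|_2\|y\|_2.\qquad\square$$

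**Remark 3.2 (Wide accumulators).** Suppose that the hardware multiplies working-precision operands and accumulates the products with unit roundoff $u_f$. Then no mask is needed. For $A$ in the working format, we round $B$ at random to that format and multiply. We call this the *wide product*.

## 4 Masked randomized Cholesky QR

We assume that $X$ has unit columns. A general matrix with nonzero columns is treated by factoring $XD^{-1}$, where $D$ contains the column norms, and replacing $R$ by $RD$.

Let $b\le n\le k$, fix $\delta\in(0,1)$, and put
$$\eta=\begin{cases}100\,b^{3/2}u&\text{for the masked product},\\ 3u&\text{for the wide product},\end{cases}$$
$$\ell=3+\log\frac k\delta,\qquad s=\lceil22\ell\rceil,\qquad\tau=\frac\eta{\sqrt\ell}.$$
In Algorithm 2, $\mathtt{Prod}$ denotes the chosen product. Only the multiply-adds inside $\mathtt{Prod}$ use the working precision. All other operations are minor.

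> **Algorithm 2. Masked randomized Cholesky QR (MRCholeskyQR)**
>
> **Input:** $X$, sketching matrix $\Theta$, noise level $\alpha\ge0$.
> **Output:** $Q$, $S$, $R$.
>
> 1. Set $Y\leftarrow X+\alpha G$, where $G$ has independent $\mathcal N(0,1/m)$ entries.
> 2. Compute $[S,R]\leftarrow\mathtt{QR}(\Theta Y)$.
> 3. For each block row $p$, and for the block columns $J$ in increasing order:
>    - Set $T\leftarrow Y_{[p,J]}-\sum_{K<J}\mathtt{Prod}(Q_{[p,K]},R_{[K,J]})$.
>    - For the entries $(i,j)$ of this tile, in increasing order of $j$, compute $\big(T_{ij}-\sum_{l\in J,\,l<j}Q_{il}R_{lj}\big)/R_{jj}$. Round it at random to the working format to obtain $Q_{ij}$.
> 4. Draw $\Omega\in\{\pm1\}^{n\times s}$ uniformly. For each $p$, compute $\rho_p=s^{-1/2}\|Q_{[p]}(R\Omega)-Y_{[p]}\Omega\|_{\mathrm F}$.
> 5. For each $p$ with $\rho_p>\tau$, recompute $Q_{[p]}\leftarrow Y_{[p]}R^{-1}$ in the higher precision.

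Step 3 takes at most $mn^2/2$ multiply-adds, as ordinary forward substitution does, and $O(mn^2/b+mnb)$ minor operations. Step 4 takes $O(mn\ell)$ operations. We show below that, with high probability, step 5 recomputes at most $5n\ell$ block rows, at cost $O(bn^3\ell)$. Relative to $mn^2$, the work added to RCholeskyQR is therefore
$$O\Big(\frac1b+\frac{b+\ell}n+\frac{bn\ell}m\Big). \tag{4.1}$$
Steps 3–5 treat the block rows separately, so they need no communication between processors. The factor $R$ and the recomputed rows are kept in the higher precision. All other rows of $Q$ are in the working format.

## 5 Stability analysis

### 5.1 Stability of MRCholeskyQR

From now on $Y$ is the matrix actually computed in step 1. The result of step 3 is $\widetilde Q$, and the outputs are $\widehat Q,\widehat S,\widehat R$. We write
$$E=\widetilde Q\widehat R-Y=F+H.$$
The matrix $F$ collects the errors of the products and of the random roundings:
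$$F_{[p,J]}=\sum_{K<J}\big(\widetilde Q_{[p,K]}\widehat R_{[K,J]}-C_{p,K,J}\big)+\big(\xi_{ij}\widehat R_{jj}\big)_{(i,j)\in[p,J]}. \tag{5.1}$$
Here $C_{p,K,J}$ is the output of $\mathtt{Prod}$, taken with exact accumulation in the case of the wide product, and $\xi_{ij}$ is the error of the random rounding that produces $\widetilde Q_{ij}$. The remainder $H$ consists of the errors committed with unit roundoff $u_f$.

Let $\rho_p=s^{-1/2}\|E_{[p]}\Omega\|_{\mathrm F}$, let $\widehat\rho_p$ be its computed value, and put $\theta=\max(1,\|\Theta\|_2)$. As in [1], we state the accuracy of the minor operations as assumptions.

**Assumptions 5.1.**

- (a) $\|Y-X-\alpha G\|_2\le0.01\alpha$.
- (b) $\|\Theta Y-\widehat S\widehat R\|_2\le0.1u$ and $\|\widehat S^{\mathrm T}\widehat S-I\|_2\le0.1u$.
- (c) $\|H\|_{\mathrm F}\le0.01\,u\,\theta^{-1}n^{-1/2}(\|Y\|_{\mathrm F}+\|\widetilde Q\|_{\mathrm F})$.
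- (d) $|\widehat\rho_p-\rho_p|\le(\tau+\|E_{[p]}\|_{\mathrm F})/8$ for all $p$.
- (e) The rows of $\widehat Q\widehat R-Y$ recomputed in step 5 form a matrix of norm at most $0.01u\theta^{-1}$.

Standard worst-case bounds [23] give these properties once $u/u_f$ exceeds a low-degree polynomial in $m,k,\ell,\theta$.

Property (a) concerns entrywise operations, and (b) follows from the bounds for matrix multiplication and Householder QR. Properties (c)–(e) are used only when (5.6) below holds, in which case $\|\widehat R\|_{\mathrm F}\le1.5\sqrt n$ and $\|\widehat R^{-1}\|_2\le1/u$. For (c), the last claim of Proposition 3.1 gives
$$|H_{ij}|\le O(nu_f)\big(|Y_{ij}|+\|\widetilde Q_{(i,:)}\|_2\|\widehat R_{(:,j)}\|_2\big).$$
For (d), the error is at most $u_f(1+\|\widetilde Q_{[p]}\|_{\mathrm F})$ times a polynomial in $n$ and $\ell$, and $\|\widetilde Q_{[p]}\|_{\mathrm F}\le1.5\sqrt n+\|E_{[p]}\|_{\mathrm F}/u$. Property (e) follows from the usual residual bound for forward substitution.

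One more quantity is needed for the statement about $\Theta\widehat Q$. Let $N=\lceil2n\ell\rceil$. Let $\beta$ be the larger of $1$ and the maximal spectral norm of a matrix formed from at most $N$ distinct blocks $\Theta_p$.

**Theorem 5.2.** *Let $X$ have unit columns, and let $\Theta$ be an $(\varepsilon,\delta,n)$-OSE with $\varepsilon\le\frac12$, independent of the other random choices. Consider Algorithm 2 under Assumptions 5.1, in either of the following cases.*

1. *The matrix $X$ is arbitrary, $m\ge16(n+\ell)$, and $40\eta\le\alpha\le0.1$. Put $\Delta=10\eta/\alpha$.*
2. *We have $20\eta\kappa\le1$ and $\alpha=0$. Put $\Delta=5\eta\kappa$.*

*With probability at least $1-2\delta$, step 5 recomputes at most $5n\ell$ block rows, and*
$$\|X-\widehat Q\widehat R\|_2\le4\eta+1.5\alpha, \tag{5.2}$$
$$(1+\varepsilon)^{-1/2}-\Delta\le\sigma_{\min}(\widehat Q)\le\sigma_{\max}(\widehat Q)\le(1-\varepsilon)^{-1/2}+\Delta. \tag{5.3}$$
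*In particular $\operatorname{cond}(\widehat Q)\le3$. On the same event,*
$$\|\widehat S-\Theta\widehat Q\|_2\le\Delta':=3\beta\sqrt\ell\,\Delta, \tag{5.4}$$
*and if $\Delta'\le0.05$, then $\Theta$ is an $(\varepsilon+8\Delta')$-embedding for $\widehat Q$.*

The choice $\alpha=40\eta$ requires only $\eta\le1/400$ and gives the backward error $64\eta$. These are the entries of the table in Section 1.2.

Only (5.4) depends on the dimensions. For Gaussian $\Theta$, Proposition 2.4 and a union bound over at most $m^N$ submatrices give
$$\beta\le1+\frac{\sqrt{bN}+\sqrt{2N\log m+2\ell}}{\sqrt k}=O\big(\sqrt{\ell(b+\log m)}\big)$$
with probability at least $1-e^{-\ell}$. For any $\Theta$ with unit columns, such as an SRHT, $\beta\le\sqrt{bN}$.

The proof occupies Sections 5.2–5.5. In Sections 5.2–5.4 we fix $Y,\Theta,\widehat S,\widehat R$ and suppose that
$$\Theta\text{ is an }\varepsilon\text{-embedding for }Y,\qquad\max_j\|Y_{(:,j)}\|_2\le1.15,\qquad\sigma:=\sigma_{\min}(Y)\ge20\eta. \tag{5.5}$$
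We often use $u\le\eta/3$ and $\sigma\le1.15$.

### 5.2 The R factor

The first lemma follows the corresponding step of [1].

**Lemma 5.3.** *The singular values of $Y\widehat R^{-1}$ lie within $0.12\eta/\sigma$ of the interval $[(1+\varepsilon)^{-1/2},(1-\varepsilon)^{-1/2}]$. Furthermore,*
$$\|Y\widehat R^{-1}\|_2\le1.43,\qquad\|\widehat R^{-1}\|_2\le1.43/\sigma,\qquad\max_j\|\widehat R_{(:,j)}\|_2\le1.5. \tag{5.6}$$

*Proof.* Put $\zeta=0.04\eta/\sigma\le0.002$. By (b), $\|\Theta Y-\widehat S\widehat R\|_2\le\zeta\sigma$ and $\|\widehat S^{\mathrm T}\widehat S-I\|_2\le\zeta$. For every $x$ we obtain
$$(\sqrt{1-\varepsilon}-\zeta)\|Yx\|_2\le\|\widehat S\widehat Rx\|_2\le(\sqrt{1+\varepsilon}+\zeta)\|Yx\|_2,$$
$$(1-\zeta)\|\widehat Rx\|_2\le\|\widehat S\widehat Rx\|_2\le(1+\zeta/2)\|\widehat Rx\|_2.$$
So $\widehat R$ is nonsingular, and for $x\ne0$,
$$(1+\varepsilon)^{-1/2}-3\zeta\le\frac{1-\zeta}{\sqrt{1+\varepsilon}+\zeta}\le\frac{\|Yx\|_2}{\|\widehat Rx\|_2}\le\frac{1+\zeta/2}{\sqrt{1-\varepsilon}-\zeta}\le(1-\varepsilon)^{-1/2}+3\zeta.$$
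The ratio therefore lies in $[0.81,1.43]$, which gives (5.6). $\square$

### 5.3 The forward substitution

For a random matrix $Z$ with $n$ columns, define
$$\|Z\|_{\mathbb E}=\|\mathbb EZ^{\mathrm T}Z\|_2^{1/2}=\max_{\|x\|_2=1}\big(\mathbb E\|Zx\|_2^2\big)^{1/2}.$$
This is a norm, and $\|Z\|_{\mathbb E}^2\le\mathbb E\|Z\|_{\mathrm F}^2\le n\|Z\|_{\mathbb E}^2$. For deterministic $M$ we have $\|ZM\|_{\mathbb E}\le\|Z\|_{\mathbb E}\|M\|_2$.

**Lemma 5.4.** *The block rows $E_{[p]}$ are independent, and*
$$\|E\|_{\mathbb E}\le\eta,\qquad\|\Theta\,\mathbb E[E]\|_2\le0.03u.$$

*Proof.* Independence holds because different block rows use different random bits. All quantities in step 3 are bounded for fixed $Y$ and $\widehat R$, so $\gamma=\|\widetilde Q\|_{\mathbb E}$ is finite. Each column of $\widetilde Q$ has expected squared norm at most $\gamma^2$.

By (5.1), $F$ is a sum of contributions, one for each call of $\mathtt{Prod}$ and one for each $\xi_{ij}$. Each contribution is supported in one block column. By Proposition 3.1 and the unbiasedness of random rounding, each has mean zero given all earlier random choices. Hence $\mathbb EF=0$, all cross terms in $\mathbb EF^{\mathrm T}F$ vanish, and this matrix is block diagonal.

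For the masked product, we bound the norm of the $J$-th diagonal block by its trace. By (3.1), the trace is at most
$$1600\,bu^2\sum_{K<J}\mathbb E\|\widetilde Q_{[:,K]}\|_{\mathrm F}^2\,\|\widehat R_{[K,J]}\|_{\mathrm F}^2+u^2\gamma^2\sum_{j\in J}\widehat R_{jj}^2\ \le\ 1600\,b^2u^2\gamma^2\sum_{j\in J}\|\widehat R_{(:,j)}\|_2^2.$$
For the second term we used that the second moment of a number is at most that of its random rounding. By (5.6),
$$\|F\|_{\mathbb E}\le60\,b^{3/2}u\gamma=0.6\,\eta\gamma.$$

For the wide product, each rounding of an entry $\widehat R_{lj}$ affects only column $j$. So $\mathbb EF^{\mathrm T}F$ is diagonal, and its $j$-th entry is at most
$$u^2\sum_l\mathbb E\|\widetilde Q_{(:,l)}\|_2^2\,\widehat R_{lj}^2\le(1.5u\gamma)^2.$$
Again $\|F\|_{\mathbb E}\le0.6\,\eta\gamma$.

By (c), $(\mathbb E\|H\|_{\mathrm F}^2)^{1/2}\le0.01u\theta^{-1}(1.15+\gamma)$. Since $\widetilde Q=(Y+E)\widehat R^{-1}$, we arrive at
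$$\|E\|_{\mathbb E}\le0.6\eta\gamma+0.01u(1.15+\gamma),\qquad\gamma\le1.43+\frac{1.43}{20\eta}\|E\|_{\mathbb E}.$$
Substituting the first inequality into the second gives $\gamma\le1.5$. Therefore $\|E\|_{\mathbb E}\le0.9\eta+0.03u\le\eta$. Finally, $\mathbb E[E]=\mathbb EH$ has norm at most $0.03u\theta^{-1}$. $\square$

### 5.4 The residual test

Lemma 5.4 controls $Ex$ for each fixed $x$. This does not give a comparable bound on $\|E\|_2$, because one block row could have norm close to $\sqrt n\,\eta$. Steps 4 and 5 remove such rows.

**Lemma 5.5.** *Let $\widehat E=\widehat Q\widehat R-Y$. With probability at least $1-\delta/4$, at most $5n\ell$ block rows are recomputed, and*
$$\|\widehat E\|_2\le3.3\,\eta,\qquad\|\Theta\widehat E\|_2\le7.1\,\beta\sqrt\ell\,\eta.$$

*Proof.* Write $e_p=\|E_{[p]}\|_{\mathrm F}$. By Lemma 5.4,
$$\sum_p\mathbb Ee_p^2\le n\eta^2=n\ell\tau^2. \tag{5.7}$$

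*Large residuals are detected.* Condition on $E$ and suppose that $e_p>0$. For a uniform sign vector $\omega$, the variable $V=\|E_{[p]}\omega\|_2^2/e_p^2$ satisfies $\mathbb EV=1$ and $\mathbb EV^2\le3$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-V/4}\le e^{-5/32}$. The ratio $\rho_p^2/e_p^2$ is the mean of $s$ independent copies of $V$, so
$$\mathbb P(\rho_p\le e_p/2\mid E)\le e^{s/16}e^{-5s/32}\le e^{-2\ell}.$$
If $e_p>3\tau$ and $\rho_p>e_p/2$, then (d) gives $\widehat\rho_p>(3e_p-\tau)/8>\tau$. By (5.7), the expected number of blocks with $e_p>3\tau$ is at most $n\ell/9$. Hence all of them are recomputed, except with probability at most $n\ell e^{-2\ell}/9\le ne^{-\ell}$.

Let $\chi_p$ be the indicator of the event $\{\widehat\rho_p\le\tau,\ e_p\le3\tau\}$. Outside the exceptional event, the retained blocks are exactly those with $\chi_p=1$. For the remaining estimates we condition on $\Omega$ alone. This does not change the law of $E$, and the pairs $(E_{[p]},\chi_p)$ are then independent.

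*Few blocks are recomputed.* The columns of $\Omega$ have norm $\sqrt n$, so $\sum_p\mathbb E\rho_p^2\le n\eta^2$. If $\chi_p=0$, then by (d) either $\rho_p+e_p/8>7\tau/8$ or $e_p>3\tau$. Put $\pi_p=\mathbb P(\chi_p=0)$. The inequalities of Markov and Minkowski, with (5.7), give
$$\sum_p\pi_p\le\Big(\frac{81}{49}+\frac19\Big)n\ell\le2n\ell. \tag{5.8}$$
By Proposition 2.2 in dimension one,
$$\sum_p(1-\chi_p)\le2(e-1)n\ell+\ell\le5n\ell,$$
except with probability $e^{-\ell}$.

*The residual.* The matrices $\chi_pE_{[p]}^{\mathrm T}E_{[p]}$ have norm at most $9\tau^2$, and the sum of their means has norm at most $\eta^2$. By Proposition 2.2, except with probability $ne^{-\ell}$,
$$\Big\|\sum_p\chi_pE_{[p]}^{\mathrm T}E_{[p]}\Big\|_2\le(e-1)\eta^2+9\tau^2\ell=(e+8)\eta^2.$$
Adding the recomputed rows by (e), we obtain $\|\widehat E\|_2\le\sqrt{e+8}\,\eta+0.01u\le3.3\eta$.

*The sketched residual.* A vector of weights $w_p\in[0,1]$ with $\sum_pw_p\le N$ is a convex combination of indicators of sets of size at most $N$. For such weights,
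$$\Big\|\sum_pw_p\Theta_p\Theta_p^{\mathrm T}\Big\|_2\le\beta^2. \tag{5.9}$$
Let $Z_p=\chi_p\Theta_pE_{[p]}$. For unit vectors $x,y$, the Cauchy–Schwarz inequality, (5.8) and (5.9) give
$$\Big|\sum_py^{\mathrm T}\Theta_p\,\mathbb E\big[(1-\chi_p)E_{[p]}x\big]\Big|\le\Big(\sum_p\pi_p\|\Theta_p^{\mathrm T}y\|_2^2\Big)^{1/2}\big(\mathbb E\|Ex\|_2^2\big)^{1/2}\le\beta\eta.$$
Together with Lemma 5.4, this yields $\|\sum_p\mathbb EZ_p\|_2\le\beta\eta+0.03u$.

Next, $\|Z_p-\mathbb EZ_p\|_2\le6\beta\tau$ and $\|\sum_p\mathbb EZ_p^{\mathrm T}Z_p\|_2\le\beta^2\eta^2$. The weights $w_p=\mathbb E[\chi_pe_p^2]/(9\tau^2)$ are admissible in (5.9), by (5.7). So
$$\Big\|\sum_p\mathbb EZ_pZ_p^{\mathrm T}\Big\|_2\le9\tau^2\beta^2\le3\beta^2\eta^2.$$
Centering does not increase these second moments. By Proposition 2.3, except with probability $(k+n)e^{-\ell}$,
$$\Big\|\sum_p(Z_p-\mathbb EZ_p)\Big\|_2\le(\sqrt6+4)\beta\sqrt\ell\,\eta.$$
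The recomputed rows add at most $0.01u$ to $\|\Theta\widehat E\|_2$. Since $\ell\ge3$ and $\beta\ge1$, the total is at most $7.1\beta\sqrt\ell\,\eta$.

The four failure probabilities add up to at most $(3n+k+1)e^{-\ell}\le5ke^{-\ell}\le\delta/4$. $\square$

### 5.5 Proof of Theorem 5.2

We first verify (5.5). The matrix $Y$ is independent of $\Theta$, so the embedding property fails with probability at most $\delta$.

In case 2, $Y=X$ and $\sigma\ge1/\kappa\ge20\eta$.

In case 1, let $U$ have $m-n$ orthonormal columns with $U^{\mathrm T}X=0$. Note that
$$\sqrt n+\sqrt{2\ell}\le\sqrt{3(n+\ell)}\le\sqrt{3m}/4.$$
By Proposition 2.4, except with probability $2e^{-\ell}\le\delta/10$,
$$\|G\|_2\le1+\frac{\sqrt3}4,\qquad\sigma_{\min}(X+\alpha G)\ge\alpha\,\sigma_{\min}(U^{\mathrm T}G)\ge\frac{\sqrt{15}-\sqrt3}4\,\alpha.$$
By (a), $\|Y-X\|_2\le1.45\alpha\le0.145$ and $\sigma\ge\alpha/2\ge20\eta$.

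In both cases (5.5) holds, and $5\eta/\sigma\le\Delta\le\frac14$. So the conclusions of Lemmas 5.3 and 5.5 hold with probability at least $1-2\delta$.

Bound (5.2) follows from $\|X-\widehat Q\widehat R\|_2\le\|X-Y\|_2+\|\widehat E\|_2$.

For (5.3), write $\widehat Q=Y\widehat R^{-1}+\widehat E\widehat R^{-1}$ and observe that
$$0.12\frac\eta\sigma+3.3\cdot1.43\frac\eta\sigma\le\frac{5\eta}\sigma\le\Delta.$$
Then $\operatorname{cond}(\widehat Q)\le(\sqrt2+\frac14)/(\sqrt{2/3}-\frac14)<3$.

For (5.4), we have $\Theta\widehat Q-\widehat S=(\Theta Y-\widehat S\widehat R+\Theta\widehat E)\widehat R^{-1}$. Hence
$$\|\Theta\widehat Q-\widehat S\|_2\le\frac{1.43\,(0.1u+7.1\beta\sqrt\ell\,\eta)}\sigma\le2.1\beta\sqrt\ell\,\Delta.$$
Together with (b), this also places the singular values of $\Theta\widehat Q$ in $[1-\Delta',1+\Delta']$. If $\Delta'\le0.05$, then (5.3) and $\Delta\le\Delta'$ give, for $x\neq0$,
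$$1-\varepsilon-4\Delta'\le(1-\varepsilon)\Big(\frac{1-\Delta'}{1+\Delta'}\Big)^2\le\frac{\|\Theta\widehat Qx\|_2^2}{\|\widehat Qx\|_2^2}\le(1+\varepsilon)\Big(\frac{1+\Delta'}{1-\sqrt{3/2}\,\Delta'}\Big)^2\le1+\varepsilon+8\Delta'.$$
This completes the proof. $\square$

### 5.6 Limits of the original algorithm

A working-precision multiplier needs working-precision operands, so RCholeskyQR has to round $\widehat R$ before the substitution. This rounding alone forces a power of $n$ into (1.1).

**Proposition 5.6.** *Let $n=2r\le\min(m,u^{-2})$, where $r\ge4$ is a power of four, and let $\nu\le1$ be a power of two. There are a working-precision matrix $X$ with $1/\nu\le\kappa\le8/\nu$, a $0$-embedding $\Theta$ for $X$, and an exact QR factorization $\Theta X=SR$, such that*
$$\operatorname{cond}\big(X\,fl(R)^{-1}\big)\ge0.01\,u\sqrt n\,\kappa.$$

*Proof.* By appending zero rows, we may take $m=n$ and $\Theta=I$. Let $W$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $r$. Its entries are $\pm r^{-1/2}$, and $W\mathbf 1=\sqrt r\,e_1$, where $e_1$ is the first coordinate vector. Put $v=(0,1,\dots,1)^{\mathrm T}$ and
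$$W'=W+\frac u{4\sqrt r}\mathbf 1v^{\mathrm T},\qquad S=\begin{bmatrix}W&0\\0&I\end{bmatrix},\qquad R=\begin{bmatrix}I&W'\\0&\nu I\end{bmatrix}.$$
Then
$$X=SR=\begin{bmatrix}W&I+\frac u4e_1v^{\mathrm T}\\0&\nu I\end{bmatrix}$$
has entries in the working format and column norms in $[1,1.5]$. Since $\|W'\|_2\le1.25$, we have $\|R\|_2\le2.25$ and $\|R^{-1}\|_2\le2.25/\nu$. Hence $\kappa\le8/\nu$. The last row of $X$ shows that $\kappa\ge1/\nu$.

Rounding to nearest maps $W'$ to $W$, so
$$X\,fl(R)^{-1}=\begin{bmatrix}W&\frac u{4\nu}e_1v^{\mathrm T}\\0&I\end{bmatrix}.$$
This matrix has a unit column, and its norm is at least $u\sqrt{r-1}/(4\nu)\ge0.01\,u\sqrt n\,\kappa$. $\square$

## 6 Conclusion

The dominant operations of a randomized Cholesky QR factorization can use round to nearest in a precision that does not depend on $m$, $n$, $\kappa$ or the failure probability. The backward error is then a dimension-free multiple of the unit roundoff. For the original algorithm no such guarantee is possible.

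The guarantee has costs. It requires the additional minor work (4.1), and up to $5bn\ell$ rows of $Q$ are stored in the higher precision, which still depends on the dimensions as it does in [1]. The bound (5.4) on the sketch retains the factor $\beta\sqrt\ell$. The constants are large, so for moderate $n$ the backward error bound of [1] is smaller than the one for the masked product. We report no numerical experiments. It remains open whether the factor $b^{3/2}$ can be removed without wide accumulators, and whether an orthonormal Q factor can be obtained with the same dimension-free accuracy.
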